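# How Many Samples Does the Truncated Vendi Score Need? Sharp Rates Across Orders and Accuracies

Claude

*Autonomous unpublished manuscript*

## Abstract

Ospanov and Farnia introduced the $t$-truncated Vendi score as a diversity measure that can be estimated from finite samples even when the kernel has infinite feature dimension. Their guarantee bounds the additive error of a negative power of the score. We determine the sample complexity of estimating the score itself to relative error $\varepsilon$, for every fixed order $\alpha\ge1$ and with no assumption on the normalized kernel or the data. At confidence $1-\delta$, the empirical truncated score needs $\Theta\big((t+v_\alpha(t)\log(1/\delta))/\varepsilon^2\big)$ samples, where $v_1(t)=\log^2t$ and $v_\alpha(t)=t^{1-1/\alpha}$ for $\alpha>1$. At constant confidence, the best estimator needs $\Theta\big(t/(\varepsilon^2\log t)\big)$ samples. Neither result restricts how small $\varepsilon$ can be relative to $t$. The optimal rate is the same at all orders, including integer orders, and differs from the known rates for untruncated entropies on $t$ symbols.

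## 1 Introduction

The diversity of a generative model is often measured through the eigenvalues of a kernel matrix of its outputs. The order-$\alpha$ Vendi score is the exponential of their Rényi entropy [FD23, PD24], and order 2 gives the RKE score [JLF23]. For infinite-dimensional kernels, the order-1 score may still be far from its limit at the largest feasible sample sizes.

Ospanov and Farnia [OF25] therefore keep the $t$ largest eigenvalues and divide the remaining mass equally among them. Their main theorem states that, for $n\ge2+8\log(1/\delta)$, with probability at least $1-\delta$,

$$\Big|\mathrm{Vendi}^{(t)}_\alpha(x_1,\dots,x_n)^{\frac{1-\alpha}{\alpha}}-\mathrm{Vendi}^{(t)}_\alpha(P_X)^{\frac{1-\alpha}{\alpha}}\Big|\le\sqrt{\frac{32\max\{1,t^{2-\alpha}\}\log(2/\delta)}{n}}.$$

At $\alpha=1$ the left side is identically zero, although their finite-dimensional entropy bound can be adapted to this case. For $\alpha>1$ the compared quantities can be as small as $t^{1/\alpha-1}$. The resulting sample size for a fixed relative error is superlinear in $t$ unless $\alpha=2$. We ask how many samples are really required.

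### 1.1 Results for the Empirical Score

We prove that $O(t)$ samples give a fixed relative error at every order, and we find the exact dependence on accuracy and confidence. In the table, $L=\log(1/\delta)$ and constants depend only on $\alpha$.

| Order | Obtainable from [OF25] | Empirical score (Theorem 1) | Best estimator, $\delta=1/3$ (Theorem 2) |
|---|---|---|---|
| $\alpha=1$ | $O(tL\log^2(t/\varepsilon)/\varepsilon^2)$ | $\Theta((t+L\log^2t)/\varepsilon^2)$ | $\Theta(t/(\varepsilon^2\log t))$ |
| $1<\alpha<2$ | $O(t^{4-\alpha-2/\alpha}L/\varepsilon^2)$ | $\Theta((t+Lt^{1-1/\alpha})/\varepsilon^2)$ | $\Theta(t/(\varepsilon^2\log t))$ |
| $\alpha\ge2$ | $O(t^{2-2/\alpha}L/\varepsilon^2)$ | $\Theta((t+Lt^{1-1/\alpha})/\varepsilon^2)$ | $\Theta(t/(\varepsilon^2\log t))$ |

### 1.2 Results for Optimal Estimation

Another function of the same kernel matrix saves a factor of $\log t$ at every accuracy, and no estimator saves more. The rate is governed by the corner that truncation creates at the $t$-th eigenvalue. Our contributions are:

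- matching upper and lower bounds for the empirical truncated score, jointly in $t$, $\varepsilon$ and $\delta$;
- an estimator that uses $O(t/(\varepsilon^2\log t))$ samples, with no condition on rank, eigenvalue decay or eigengaps;
- a matching lower bound for all estimators, which also holds for Gaussian kernels.

## 2 Related Works

**Convergence of kernel entropies.** The closest work is [OF25]. Bach [Bac22] analyzes the untruncated kernel entropy. Farnia, Jalali and Ospanov [FJO26] show that its empirical version concentrates around a mean that increases with $n$. Koltchinskii [Kol24] estimates trace functionals of Gaussian covariance operators.

**Discrete entropy estimation.** On $t$ symbols, Shannon entropy has sample complexity $\Theta(t/(\varepsilon\log t)+\log^2t/\varepsilon^2)$ [JVHW15, WY16]. For integer $\alpha\ge2$ the complexity is $\Theta(t^{1-1/\alpha}/\varepsilon^2)$ [AOST17]. For noninteger $\alpha>1$ it is $\Theta(t/(\varepsilon^{1/\alpha}\log t)+t^{1-1/\alpha}/\varepsilon^2)$ [Wan26]. Our two-point bound for the confidence term is the usual one from this literature.

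**Nonsmooth functionals and spectra.** Logarithmic gains from approximation, and lower bounds from pairs of priors, appear in [LNS99, CL11, JHW18]. Fitting an unlabeled distribution to estimated statistics follows [VV11, HJW18]. The $\ell_1$ guarantee of [HJW18] has an additional term of order about $n^{-1/3}$. We avoid such a term by controlling only partial sums of the spectrum. Our ordered products are generating functions for the increasing-cycle statistics of Kong and Valiant [KV17].

**Kernel PCA.** The discarded eigenvalue mass is the reconstruction error of kernel PCA, for which localized bounds appear in [BBZ07, RW20]. We prove the version we need as an auxiliary lemma. Its regularization parameter is borrowed from ridge leverage scores [CMM17].

## 3 Preliminaries

### 3.1 Kernels and Spectra

Let $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ satisfy $\kappa(x,x)=1$, where $\phi$ is a measurable map into a separable Hilbert space. By enlarging that space, we take it to be infinite-dimensional. For independent $x_1,\dots,x_n\sim P_X$, put

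$$X_j=\phi(x_j)\phi(x_j)^\top,\qquad C=\mathbb EX_1,\qquad \widehat C=\frac1n\sum_jX_j,\qquad \Delta=\widehat C-C .$$

Each $X_j$ is a rank-one projection. A *spectrum* is a nonincreasing, nonnegative sequence with sum 1. Let $\lambda$ and $\widehat\lambda$ be the spectra of $C$ and $\widehat C$. The latter is also the spectrum of $K/n$, where $K=[\kappa(x_i,x_j)]$.

We write $\|\cdot\|_r$ for both $\ell_r$ and Schatten norms. Throughout, $\alpha\in[1,\infty)$ is fixed, and $\lesssim$, $\asymp$, $O(\cdot)$ hide constants depending only on $\alpha$ and on any displayed subscript.

### 3.2 Truncated Vendi Score and Sample Complexity

For a spectrum $\mu$, define

$$\tau_k(\mu)=\sum_{i>k}\mu_i,\qquad \mu^{(t)}=\Big(\mu_i+\frac{\tau_t(\mu)}t\Big)_{i\le t},\qquad F(\mu)=H_\alpha(\mu^{(t)}).$$

Here $H_1$ is Shannon entropy, and $H_\alpha(p)=\frac{\alpha}{1-\alpha}\log\|p\|_\alpha$ for $\alpha>1$. The population and empirical truncated scores are $e^{F(\lambda)}$ and $e^{F(\widehat\lambda)}$. Additive error in $F$ is thus relative error in the score.

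**Definition 1.** Let $N_{\rm emp}(t,\varepsilon,\delta)$ be the least $N$ such that $\mathbb P(|F(\widehat\lambda)-F(\lambda)|>\varepsilon)\le\delta$ for all $n\ge N$, all $\kappa$ and all $P_X$. Let $N_{\rm opt}(t,\varepsilon)$ be the least $n$ for which some estimator, given $\kappa$ and $n$ samples, is within $\varepsilon$ of $F(\lambda)$ with probability at least $2/3$ for all $\kappa$ and $P_X$.

## 4 Statistical Convergence of the Empirical Truncated Score

Set $v_1(t)=\log^2t$, and $v_\alpha(t)=t^{1-1/\alpha}$ for $\alpha>1$.

**Theorem 1.** *There is $\varepsilon_\alpha>0$ such that, for all $t\ge2$, $0<\varepsilon\le\varepsilon_\alpha$ and $0<\delta\le1/10$,*

$$N_{\rm emp}(t,\varepsilon,\delta)\asymp\frac{t+v_\alpha(t)\log(1/\delta)}{\varepsilon^2}.$$

*Proof.* See Appendix A.2 for the upper bound and A.4 for the lower bound.

In particular, $O(t/\varepsilon^2)$ samples already give failure probability $\exp(-t/v_\alpha(t))$.

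## 5 Optimal Estimation of the Truncated Population Vendi

**Theorem 2.** *There is $\varepsilon_\alpha>0$ such that, for all $t\ge2$ and $0<\varepsilon\le\varepsilon_\alpha$,*

$$N_{\rm opt}(t,\varepsilon)\asymp\frac{t}{\varepsilon^2\log t}.$$

*The upper bound is attained by a function of the kernel matrix alone.*

*Proof.* See Appendix A.3 for the upper bound and A.4 for the lower bound.

For $t<e^4$, Theorem 1 gives the upper bound. For $t\ge e^4$, set

$$m=n/2,\qquad \rho=\frac{8}{n\log t},\qquad r_0=n^{-1/2},\qquad r_1=r_0/t,$$

and write $\mu[f]=\sum_if(\mu_i)$. The estimator has three ingredients.

**Ordered products.** For complex $z$ with $|1-z|\le1$, let

$$U(z)=\sum_{l=0}^n\frac{e^{-m}m^l}{l!}\,\operatorname{tr}\big[(I-zX_1)\cdots(I-zX_l)-I\big].$$

This is a function of $K$, because $\operatorname{tr}(X_{j_1}\cdots X_{j_h})=K_{j_1j_2}\cdots K_{j_hj_1}$.

**Smoothing on the square-root scale.** Fix a smooth $\psi$ supported in $[-1,1]$ and equal to 1 near 0. Let $G$ be the radial Schwartz function on $\mathbb R^2$ with Fourier transform $\psi(\rho|\omega|^2/4)$. For a bounded function $f$ on $[0,\infty)$, put $\bar f(v)=f(|v|^2)$ and

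$$Tf(x)=(G*\bar f)(v)-(G*\bar f)(0),\qquad |v|^2=x .$$

Define a Schwartz function $b$ by $\psi(4\theta/\log t)e^{\theta/2}=\int b(y)e^{-i\theta y}dy$. For real $\xi\neq0$, let $e_\xi(x)=e^{-i\xi x}$. We estimate $\lambda[Te_\xi]$ by

$$\widehat\Gamma(\xi)=\int\frac{b(y)}{1+\beta w}\,U\Big(\frac{\beta}{1+\beta w}\Big)dy,\qquad w=\tfrac12+iy,\quad \beta=\frac{i\xi}m .$$

**Ramps.** Fix a smooth probability density $\chi$ on $\mathbb R$ supported in $[0,1]$. For $s\ge0$ and $r>0$, let

$$f_{s,r}(x)=\int\min\{x,s+ru\}\chi(u)\,du .$$

**Definition 2.** Let $A$ be a sufficiently large absolute constant, and let $W(\xi)=\min\{r_0,|\xi|^{-1},(r_1\xi^2)^{-1}\}$. A spectrum $\mu$ is *feasible* if

- **(a)** $|\sqrt{\tau_k(\mu)}-\sqrt{\tau_k(\widehat\lambda)}|\le A\sqrt{t/n}$ for all $k\le t$;
- **(b)** $|\mu[f_{s,r}]-\widehat\lambda[f_{s,r}]|\le A/\sqrt n$ for all $s\ge0$ and $r\ge r_0$;
- **(c)** $\int W(\xi)\,|\mu[Te_\xi]-\widehat\Gamma(\xi)|\,|\xi|^{-1}d\xi\le At^{1/8}\log t/\sqrt n$.

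The estimator returns $F(\mu)$ for a feasible $\mu$ that minimizes $\|\mu-\widehat\lambda\|_{2\alpha}$ to within $1/n$. If there is no feasible spectrum, it returns $F(\widehat\lambda)$.

Condition (b) takes the coarse scales from the empirical spectrum. Condition (c) then has to cover only $O(\log t)$ dyadic scales, however large $n$ is. This is why Theorem 2 holds at every accuracy.

**Remark 1.** The lower bounds use $\kappa(x,x')=\mathbf 1\{x=x'\}$ on at most $3t$ points. They extend to any fixed Gaussian kernel on a Euclidean space. As the points move apart, their Gram matrix tends to the identity, so $F$ converges to its discrete value uniformly over the probability weights.

**Remark 2.** On these discrete instances, the untruncated order-2 score needs only $O(\sqrt t/\varepsilon^2)$ samples [AOST17], while the truncated one needs $\Omega(t/(\varepsilon^2\log t))$. At order 1, as $\varepsilon\to0$, the corresponding rates are $\log^2t/\varepsilon^2$ and $t/(\varepsilon^2\log t)$. Truncation can therefore make estimation harder.

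## 6 Conclusion

For each fixed $\alpha\ge1$, we found the sample complexity of the empirical truncated Vendi score and, at constant confidence, of the best estimator. The results are statistical, and we make no claim about the running time of Definition 2. An efficient implementation, the optimal dependence on $\delta$ over all estimators, and orders below 1 remain to be studied.

## References

- [AOST17] J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.
- [Bac22] F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2022.
- [BBZ07] G. Blanchard, O. Bousquet, L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 2007.
- [BLM00] S. Boucheron, G. Lugosi, P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 2000.
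- [BLM03] S. Boucheron, G. Lugosi, P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.*, 2003.
- [CL11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- [CMM17] M. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
- [FD23] D. Friedman, A. B. Dieng. The Vendi score: a diversity evaluation metric for machine learning. *TMLR*, 2023.
- [FJO26] F. Farnia, M. Jalali, A. Ospanov. Exposing diversity bias in deep generative models. arXiv:2602.14682.
- [HJW18] Y. Han, J. Jiao, T. Weissman. Local moment matching. *COLT*, 2018.
- [JHW18] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- [JLF23] M. Jalali, C. T. Li, F. Farnia. An information-theoretic evaluation of generative models in learning multi-modal distributions. *NeurIPS*, 2023.
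- [JVHW15] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- [Kol24] V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.
- [KV17] W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
- [LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- [LP86] F. Lust-Piquard. Inégalités de Khintchine dans $C_p$. *C. R. Acad. Sci. Paris*, 1986.
- [OF25] A. Ospanov, F. Farnia. Do Vendi scores converge with finite samples? *UAI*, 2025. arXiv:2410.21719.
- [PD24] A. Pasarkar, A. B. Dieng. Cousins of the Vendi score. *AISTATS*, 2024.
- [RW20] M. Reiß, M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.*, 2020.
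- [VV11] G. Valiant, P. Valiant. Estimating the unseen. *STOC*, 2011.
- [Wan26] Q. Wang. Settling the sample complexity of Rényi entropy estimation. arXiv:2610.10389.
- [WY16] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## A Proofs

### A.1 Tools and Notation

Besides the classical inequalities of Bernstein, Efron–Stein, Dvoretzky–Kiefer–Wolfowitz, Pinsker and Bretagnolle–Huber, we use the following results. In the first two, $Z\ge0$ is a function of independent $x_1,\dots,x_n$.

- **(T1)** [BLM03] Let $Z_j'$ result from replacing $x_j$ by an independent copy, and let $\mathbb E'$ average over the copies. If $\sum_j\mathbb E'(Z-Z_j')_+^2\le cZ$, then $\mathbb P(Z>\mathbb EZ+y)\le\exp(-y^2/(4c\,\mathbb EZ+2cy))$.
- **(T2)** [BLM00] Suppose $Z_j$ does not depend on $x_j$, $0\le Z-Z_j\le1$, and $\sum_j(Z-Z_j)\le Z$. Then $\mathbb P(|Z-\mathbb EZ|>y)\le2\exp(-y^2/(2\mathbb EZ+2y/3))$.
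- **(T3)** [LP86] For $2\le r<\infty$, symmetric matrices $B_j$ and independent uniform signs $\epsilon_j$, we have $\mathbb E\|\sum_j\epsilon_jB_j\|_r\lesssim_r\|(\sum_jB_j^2)^{1/2}\|_r$.
- **(T4)** (Mirsky's inequality) $\|\widehat\lambda-\lambda\|_r\le\|\Delta\|_r$ for $r\ge1$.

Put $L=\log(1/\delta)$ and $a=\|\lambda^{(t)}\|_\alpha\ge t^{1/\alpha-1}$. When comparing spectra $\lambda$ and $\mu$, write $p=\lambda^{(t)}$, $q=\mu^{(t)}$, and

$$d_k=|\tau_k(\lambda)-\tau_k(\mu)|,\qquad \bar\tau_k=\max\{\tau_k(\lambda),\tau_k(\mu)\},\qquad D_k=\sum_{i\le k}(q_i-p_i).$$

Then $D_t=0$ and

$$D_k=\sum_{i\le k}(\mu_i-\lambda_i)-\frac kt\sum_{i\le t}(\mu_i-\lambda_i),\qquad |D_k|\le d_k+\frac ktd_t. \tag{1}$$

### A.2 Proof of the Upper Bound in Theorem 1

**Lemma 1.** *Let $\delta\le1/10$. With probability at least $1-\delta$, for all $k\ge1$,*

$$\Big|\sqrt{\tau_k(\widehat\lambda)}-\sqrt{\tau_k(\lambda)}\Big|\lesssim\sqrt{(k+L)/n}.$$

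*The implied constant is absolute.*

*Proof.* Fix $k$. Write $\tau=\tau_k(\lambda)$, $\widehat\tau=\tau_k(\widehat\lambda)$, $\gamma=\tau/k+1/n$ and $B=C+\widehat C+\gamma I$. Define

$$Z=\max_H\{2\operatorname{tr}H\Delta-\operatorname{tr}H^2B\},$$

where $H$ ranges over symmetric Hilbert–Schmidt operators of operator norm at most 1. Strong concavity ensures that a maximizer exists. Dropping $\widehat C$ from $B$ and applying Cauchy–Schwarz gives $Z\le\|(C+\gamma I)^{-1/2}\Delta\|_2^2$. Since $\mathbb E\Delta^2=(C-C^2)/n$,

$$\mathbb EZ\le\frac1n\sum_i\frac{\lambda_i}{\lambda_i+\gamma}\le\frac{2k}n .$$

Let $H$ be the maximizer. Comparison with $\theta H$ for $\theta\in[0,1]$ gives $\operatorname{tr}H\Delta\ge\operatorname{tr}H^2B$, so $Z\ge\operatorname{tr}H^2B$. The sample $X_j$ contributes $(2\operatorname{tr}HX_j-\operatorname{tr}H^2X_j)/n$ to the objective. This is at most $3\sqrt{\operatorname{tr}H^2X_j}/n$ in absolute value. Hence

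$$\sum_j\mathbb E'(Z-Z_j')_+^2\le\frac{18}n\operatorname{tr}H^2(\widehat C+C)\le\frac{18}nZ .$$

Let $\Pi,\widehat\Pi$ project onto $k$ leading eigenvectors of $C,\widehat C$. The quantity $\tau'=\operatorname{tr}(I-\Pi)\widehat C$ is an average of independent $[0,1]$-valued variables with mean $\tau$. Put $u=L+k+1$ and $\eta^2=u/n$. By (T1) and Bernstein's inequality, with probability at least $1-3e^{-u}$,

$$Z\lesssim\eta^2,\qquad|\tau'-\tau|\lesssim\eta\sqrt\tau+\eta^2 .$$

Let $E=\widehat\Pi-\Pi$, which has operator norm at most 1. Both $g=-\operatorname{tr}EC$ and $\widehat g=\operatorname{tr}E\widehat C=\tau'-\widehat\tau$ are nonnegative. From $E^2\preceq2(I-\Pi)+2(I-\widehat\Pi)$ and $\operatorname{tr}E^2\le2k$, we get

$$\operatorname{tr}E^2B\le M+2g,\qquad M:=6\tau+4\tau'+2k/n .$$

Testing $H=\theta E$ with $\theta\in(0,1]$ gives $2\theta(g+\widehat g)\le Z+\theta^2(M+2g)$. Thus $2\widehat g\le Z/\theta+\theta M$, and optimizing gives $\widehat g\le\sqrt{ZM}+Z$.

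It follows that $|\widehat\tau-\tau|\lesssim\eta\sqrt\tau+\eta^2$. If $\sqrt\tau+\sqrt{\widehat\tau}\ge\eta$, divide by this sum. Otherwise the claim is immediate. A union bound over $k$ finishes the proof. ∎

**Lemma 2.** *For all $n$ and $t$,* $\ \mathbb E\|\widehat\lambda-\lambda\|_{2\alpha}\lesssim a\,t^{-1/(2\alpha)}\big(\sqrt{t/n}+t/n\big)$.

*Proof.* Symmetrization, (T3) and $X_j^2=X_j$ give $(\mathbb E\|\Delta\|_{2\alpha})^2\lesssim\mathbb E\|\widehat\lambda\|_\alpha/n$. The vector $\widehat\lambda^{(t)}$ majorizes $\widehat\lambda$. Using Hölder's inequality and (T4),

$$\|\widehat\lambda\|_\alpha\le\|\widehat\lambda^{(t)}\|_\alpha\le\|(\lambda_i)_{i\le t}\|_\alpha+t^{1/\alpha-1}+t^{1/(2\alpha)}\|\Delta\|_{2\alpha}\le2a+t^{1/(2\alpha)}\|\Delta\|_{2\alpha}.$$

Since $t^{1/\alpha}/a\le t$, the number $y=t^{1/(2\alpha)}\mathbb E\|\Delta\|_{2\alpha}/a$ satisfies $y^2\lesssim(t/n)(2+y)$. Solve for $y$ and apply (T4). ∎

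The next lemma avoids the logarithmic loss in the usual continuity bound for Shannon entropy.

**Lemma 3.** *Let $0<\eta\le1$ and $\zeta\ge0$. Suppose two spectra satisfy*

$$d_k\le\min\big\{\eta\,\bar\tau_k^{1/4},\ \eta\sqrt{k/t}+\zeta\big\}\qquad(k\le t).$$

*Then $|H_1(p)-H_1(q)|\lesssim\eta+\zeta\log t$.*

*Proof.* Put $h=\eta^{4/3}$. If $\bar\tau_k>2\tau_k(\mu)$, then $\bar\tau_k/2\le d_k\le\eta\bar\tau_k^{1/4}$, which gives $\bar\tau_k\le2^{4/3}h$. In either case,

$$d_k\le2\eta(\tau_k(\mu)+h)^{1/4}.$$

Define $\Phi_u(p)=t^{-1}\sum_i(tp_i+u)\log(tp_i+u)$, so that $\Phi_0=\log t-H_1$. By Jensen's inequality, $\partial_u\Phi_u$ lies between $1+\log u$ and $1+\log(1+u)$. Thus $|\Phi_h-\Phi_0|\lesssim h\log(e/h)\lesssim\eta$.

Let $y_i=tq_i+h$. Convexity and summation by parts give

$$\Phi_h(q)-\Phi_h(p)\le\sum_{k<t}D_k\int_{y_{k+1}}^{y_k}\frac{dy}y .$$

We have $\tau_t(\mu)\le\tau_k(\mu)\le tq_{k+1}$ and $y_k\le2t/k$. For $y\in[y_{k+1},y_k]$, (1) therefore yields

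$$|D_k|\le\min\{4\eta y^{1/4},\ 3\eta y^{-1/2}+2\zeta\}.$$

Integrate the first bound over $(0,1]$ and the second over $[1,2t]$, both against $dy/y$. The total is $O(\eta+\zeta\log t)$. Exchanging the spectra gives the other direction. ∎

Now suppose that $(t+v_\alpha(t)L)/n$ is at most a small constant. We show that the error is $O(\sqrt{(t+v_\alpha(t)L)/n})$ with probability at least $1-\delta$.

**The case $\alpha=1$.** By Lemma 1, $\mu=\widehat\lambda$ satisfies $d_k\lesssim\sqrt{(k+L)\bar\tau_k/n}$. Apply Lemma 3 with $\eta\asymp\sqrt{(t+L)/n}$ and $\zeta\asymp\sqrt{L/n}$.

**The case $\alpha>1$.** Put $c=\tau_t(\lambda)/t$. By duality,

$$Z:=n\big\|(\widehat\lambda_i+c)_{i\le t}\big\|_\alpha=\max_B\Big\{\sum_j\operatorname{tr}BX_j+nc\operatorname{tr}B\Big\},$$

where $B\succeq0$ has rank at most $t$ and $\|B\|_{\alpha/(\alpha-1)}\le1$. Define $Z_j$ by omitting the $j$-th summand. For the maximizer $B$ we have $0\le Z-Z_j\le\operatorname{tr}BX_j\le1$, so (T2) applies.

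Lemma 2 and Hölder's inequality give $|\mathbb EZ/(na)-1|\lesssim\sqrt{t/n}$. Since $1/a\le v_\alpha(t)$, with probability at least $1-\delta/2$,

$$|Z/(na)-1|\lesssim\sqrt{(t+v_\alpha(t)L)/n}.$$

By Lemma 1, also with probability at least $1-\delta/2$,

$$\big|\|\widehat\lambda^{(t)}\|_\alpha-Z/n\big|\le t^{1/\alpha-1}|\tau_t(\widehat\lambda)-\tau_t(\lambda)|\lesssim a\sqrt{(t+L)/n}.$$

Combining these bounds and taking logarithms completes the proof. ∎

### A.3 Proof of the Upper Bound in Theorem 2

**Lemma 4.** $\mathbb E|\widehat\Gamma(\xi)-\lambda[Te_\xi]|\lesssim t^{1/8}|\xi|/\sqrt n$.

*Proof.* For $|1-z|\le1$, every $I-zX_j$ is a contraction. Replacing one sample therefore changes $U(z)$ by at most $2|z|$. The Efron–Stein inequality gives $\mathbb E|U-\mathbb EU|^2\le2n|z|^2$.

By independence, the $l$-th trace in $U$ has mean $\sum_i((1-z\lambda_i)^l-1)$, of modulus at most $l|z|$. Summing these means against all Poisson weights gives $\sum_i(e^{-mz\lambda_i}-1)$. The omitted terms $l>n$ contribute at most $|z|m\,\mathbb P(\mathrm{Poi}(m)\ge n)\le|z|$, by Chebyshev's inequality. Hence

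$$\mathbb E\Big|U(z)-\sum_i(e^{-mz\lambda_i}-1)\Big|\le3|z|\sqrt n. \tag{2}$$

For $w=\frac12+iy$, the function $G_w(v)=\frac m{\pi w}e^{-m|v|^2/w}$ has $L^1$ norm $2|w|$ and Fourier transform $e^{-w|\omega|^2/(4m)}$. Taking $\theta=|\omega|^2/(4m)$ in the definition of $b$ shows that $G=\int b(y)G_w\,dy$. A Gaussian integral then gives

$$Te_\xi(x)=\int\frac{b(y)}{1+\beta w}(e^{-mzx}-1)\,dy,\qquad z=\frac\beta{1+\beta w}. \tag{3}$$

Because $\beta$ is imaginary, $\operatorname{Re}(1/z)=1/2$, which means $|1-z|=1$. Also $|1+\beta w|\ge|w|\operatorname{Re}(1/w)=1/(2|w|)$.

The function $\psi(4\theta/\log t)e^{\theta/2}$ and its fourth derivative have $L^1$ norm $O(t^{1/8})$. Thus $|b(y)|\lesssim t^{1/8}/(1+y^4)$. By (2) and (3), the expected error is at most

$$12|\beta|\sqrt n\int|b(y)||w|^2dy\lesssim t^{1/8}|\xi|/\sqrt n .$$

The same estimates give $|Te_\xi(x)|\lesssim t^{1/8}|\xi|x$, which justifies exchanging sums and integrals here and below. ∎

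**Lemma 5.** *Let $j\ge1$ be an integer, $s\ge0$, $r\ge\rho$ and $\sigma=s+r$. For all $x\ge0$,*

$$|Tf_{s,r}(x)-f_{s,r}(x)|\lesssim_j\frac\rho r\Big(\frac{\rho\sigma}{r^2}\Big)^{j-1}\min\{x,\sigma\}.$$

*For fixed $s$ and $x$, the right side is nonincreasing in $r$.*

*Proof.* Write $f=f_{s,r}$. For $l\ge1$, we have $|f^{(l)}|\lesssim_l r^{1-l}$, and $f^{(l)}$ vanishes beyond $\sigma$. The chain rule gives

$$\|\nabla^l\bar f(v)\|\lesssim_l r^{1-l}(|v|+\sqrt r)^l\,\mathbf 1\{|v|\le\sqrt\sigma\}.$$

The kernel $G$ is a fixed Schwartz function rescaled by $\sqrt\rho\le\sqrt r$. It has integral 1, and its moments of positive degree vanish. Let $E=G*\bar f-\bar f$. Taylor's formula with remainder of order $2j$ gives, for $l\in\{0,2\}$,

$$\|\nabla^lE(v)\|\lesssim_j\rho^jr^{1-l-2j}\big(\min\{|v|,\sqrt\sigma\}+\sqrt r\big)^{l+2j}.$$

We need to bound $|E(v)-E(0)|$ at $|v|^2=x$. For $x\ge r$, the case $l=0$ gives $O_j(\rho^jr^{1-2j}\min\{x,\sigma\}^j)$. For $x<r$, the case $l=2$ and $\nabla E(0)=0$ give $O_j(x(\rho/r)^j)$. Both imply the stated bound. Finally, $\sigma/r^2$ and $\min\{x,\sigma\}/r$ are nonincreasing in $r$. ∎

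Put $\eta=\sqrt{t\rho}=\sqrt{8t/(n\log t)}$ and $\zeta=\eta t^{-1/4}$. Note that $t^{1/8}\log t/\sqrt n\lesssim\zeta$. It suffices to show that the error is $O(\eta)$ with probability at least $2/3$ whenever $\eta$ is at most a small constant.

**Step 1: the true spectrum is feasible.** For large $A$, condition (a) holds for $\lambda$ with probability at least $0.95$ by Lemma 1. So does (c), by Lemma 4, Markov's inequality and $\int W\lesssim\log t$.

For (b), take $r\ge r_0$ and $h(x)=x-f_{s,r}(x)$. Then $h(0)=h'(0)=0$, $h'\le1$, and $0\le h''\lesssim1/r_0$. Choose eigenbases $(u_i)$ and $(\widehat u_l)$ of $C$ and $\widehat C$. Sum the Taylor expansions of $h(\widehat\lambda_l)$ about $\lambda_i$ with the doubly stochastic weights $\langle u_i,\widehat u_l\rangle^2$. This gives

$$\Big|\widehat\lambda[h]-\lambda[h]-\sum_ih'(\lambda_i)\Delta_{ii}\Big|\lesssim\frac{\|\Delta\|_2^2}{r_0},\qquad\Delta_{ii}=\langle u_i,\Delta u_i\rangle .$$

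The right side has mean at most $n^{-1/2}$. By summation by parts, the linear term is bounded by $\sup_k|\sum_{i\le k}\Delta_{ii}|$, uniformly in $s$ and $r$.

Given $x_j$, draw an index equal to $i$ with probability $\langle\phi(x_j),u_i\rangle^2$. These indices are independent with law $\lambda$, and their empirical frequencies have conditional means $\langle u_i,\widehat Cu_i\rangle$. The Dvoretzky–Kiefer–Wolfowitz and Jensen inequalities show that the supremum has mean $O(n^{-1/2})$. Thus (b) also holds with probability at least $0.95$.

Together with Lemma 2, this shows that with probability at least $2/3$, $\lambda$ is feasible and the selected $\mu$ satisfies

$$\|\mu-\lambda\|_{2\alpha}\le2\|\widehat\lambda-\lambda\|_{2\alpha}+1/n\lesssim a\,t^{-1/(2\alpha)}\eta\log t. \tag{4}$$

We work on this event from now on. The selection can be made measurable by doubling $A$ and searching over finitely supported rational spectra, since the constraints and the objective are $\ell_1$-continuous.

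**Step 2: comparison on ramps.** For a spectrum $\nu$, let $M_\nu(u)=\sum_i\min\{\nu_i,u\}$. We claim that, for $s\ge0$, $r\ge\max\{\rho,r_1\}$ and $\sigma=s+r$,

$$|\lambda[f_{s,r}]-\mu[f_{s,r}]|\lesssim_j\frac\rho r\Big(\frac{\rho\sigma}{r^2}\Big)^{j-1}\big(M_\lambda(\sigma)+M_\mu(\sigma)\big)+\zeta. \tag{5}$$

For $r\ge r_0$ this follows from (b). Otherwise let $g=f_{s,r}-f_{s,r_0}$. The function $g'$ is smooth and supported in $[s,s+r_0]$. The $L^1$ norms of $g'$, $g''$, $g'''$ are $O(r_0)$, $O(1)$, $O(1/r_1)$. Therefore $g'=\int h(\xi)e_\xi\,d\xi$ with $|h|\lesssim W$. Since $T$ annihilates constants,

$$Tg=\int\frac{h(\xi)}{-i\xi}\,Te_\xi\,d\xi .$$

Condition (c) gives $|\lambda[Tg]-\mu[Tg]|\lesssim\zeta$. Lemma 5, applied to both ramps, bounds the contribution of $g-Tg$ by the first term of (5). Condition (b) handles $f_{s,r_0}$. This proves (5).

We will also use the following facts. The function $M_\nu$ is concave, nondecreasing and at most 1. We have $\nu[f_{s,r}]=\int M_\nu(s+ru)\chi(u)\,du$, and

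$$M_\nu(u)-ku\le\tau_k(\nu),\quad\text{with equality at }u=\nu_k. \tag{6}$$

**Step 3: the case $\alpha=1$.** Fix $k\le t$. Since (5) is symmetric, we may assume $\tau:=\tau_k(\lambda)>\tau_k(\mu)$. For $\theta\in(0,1]$, choose

$$s=(1-\theta)\lambda_k,\qquad r=\theta(\lambda_k+\tau/k).$$

On $[s,s+r]$ we have $M_\lambda(u)-ku\ge(1-\theta)\tau$. This follows from concavity for $u\le\lambda_k$, and from monotonicity of $M_\lambda$ for $u\ge\lambda_k$. Hence (6) gives

$$\lambda[f_{s,r}]-\mu[f_{s,r}]\ge d_k-\theta\tau .$$

By (6) again, $M_\lambda(s+r)$ and $M_\mu(s+r)$ are at most $2kr/\theta$. If $r\ge\max\{\rho,r_1\}$, then (5) with $j=1$ yields $d_k\lesssim\theta\tau+k\rho/\theta+\zeta$.

Take $\theta=\max\{\sqrt{k\rho/\tau},kr_1/\tau\}$. If $\theta\le1$, the condition on $r$ holds. If $\theta>1$, then trivially $d_k\le\theta\tau$. As $kr_1\le n^{-1/2}\lesssim\zeta$, in both cases

$$d_k\lesssim\eta\sqrt{(k/t)\bar\tau_k}+\zeta .$$

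Condition (a) also gives $d_k\lesssim\eta\sqrt{\bar\tau_k\log t}$. Bounding a minimum by a geometric mean,

$$\min\big\{\zeta,\eta\sqrt{\bar\tau_k\log t}\big\}\le\eta\,t^{-1/8}(\bar\tau_k\log t)^{1/4}\lesssim\eta\bar\tau_k^{1/4}.$$

So Lemma 3 applies with constant multiples of $\eta$ and $\zeta$. It gives $|F(\mu)-F(\lambda)|\lesssim\eta+\zeta\log t\lesssim\eta$.

**Step 4: the case $\alpha>1$.** Fix $k\le t$, and put $u=ak^{-1/\alpha}$ and $R=(t/k)^{1/(4\alpha)}$. Then $\sum_{i\le k}\lambda_i\le ku$, $\lambda_k\le u$ and $tu\ge R^4$. We claim

$$d_k\lesssim\eta ku/R. \tag{7}$$

If $k\le t^{3/4}$, Hölder's inequality and (4) give $d_k\lesssim\eta kuR^{-2}\log t$. This suffices because $R\ge t^{1/(16\alpha)}\gtrsim\log t$.

If $k>t^{3/4}$, take $s=\lambda_k$ and $r=\eta u/R$. Then $r\ge\eta/t\ge\max\{\rho,r_1\}$, and

$$\sigma\lesssim u,\qquad\rho/r\le\eta R^{-3},\qquad\rho\sigma/r^2\lesssim R^{-2}.$$

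By (6) and monotonicity of $M_\lambda$, followed by (5) with $j=\lceil2\alpha\rceil$,

$$\tau_k(\lambda)-\tau_k(\mu)\le kr+\lambda[f_{s,r}]-\mu[f_{s,r}]\lesssim kr+\eta R^{-4\alpha}+\zeta\lesssim kr .$$

The last step uses $\zeta\le\eta k/t=\eta R^{-4\alpha}\le kr$. In particular $\sum_{i\le k}\mu_i\lesssim ku$, so $\mu_k\lesssim u$. We can therefore repeat the argument with the spectra exchanged, $s=\mu_k$, and the same $r$. This proves (7).

Put $\gamma=1-3/(4\alpha)\in(0,1)$. Equations (1) and (7) give $|D_k|\lesssim\eta a\,t^{-1/(4\alpha)}k^\gamma$.

Let $w\in\mathbb R^t$ be nonnegative and nonincreasing with $\|w\|_{\alpha/(\alpha-1)}=1$, and set $w_{t+1}=0$. Then $w_k\le k^{1/\alpha-1}$. Summing by parts twice,

$$|\langle w,q-p\rangle|\le\sum_{k\le t}(w_k-w_{k+1})|D_k|\lesssim\eta a\,t^{-1/(4\alpha)}\sum_{k\le t}w_kk^{\gamma-1}\lesssim\eta a .$$

Such vectors $w$ attain both $\|p\|_\alpha$ and $\|q\|_\alpha$. Hence $|\|q\|_\alpha/a-1|\lesssim\eta$, and $|F(\mu)-F(\lambda)|\lesssim\eta$. ∎

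### A.4 Proof of the Lower Bounds in Theorems 1 and 2

Take $\kappa(x,x')=\mathbf 1\{x=x'\}$. Then $\lambda$ and $\widehat\lambda$ are the sorted probabilities and sorted empirical frequencies. We extend $F$ to unsorted probability vectors by sorting.

**The confidence term and bounded $t$.** Consider the distribution $(\theta,\frac{1-\theta}{t-1},\dots,\frac{1-\theta}{t-1})$ on $t$ points, where

$$2(t-1)^{1/\alpha-1}\le\frac\theta{1-\theta}\le3(t-1)^{1/\alpha-1}.$$

Truncation has no effect. On this interval, $\theta\asymp t^{1/\alpha-1}$ and $1-\theta\ge1/4$, and the first mass is at least twice each other mass. Differentiation gives $|dF/d\theta|\ge\log t$ for $\alpha=1$ and $|dF/d\theta|\asymp1/\theta$ for $\alpha>1$.

For small $\varepsilon$, two members of the family thus differ in $F$ by $3\varepsilon$ and have Kullback–Leibler divergence $O((\theta-\theta')^2/\theta)=O(\varepsilon^2/v_\alpha(t))$. By the Bretagnolle–Huber inequality, every estimator needs $n\gtrsim v_\alpha(t)L/\varepsilon^2$ when $\delta\le1/10$. By Pinsker's inequality, it needs $n\gtrsim v_\alpha(t)/\varepsilon^2$ when $\delta=1/3$.

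This proves both lower bounds for bounded $t$. From now on, $t$ exceeds a large constant depending on $\alpha$.

**A distribution at the corner.** Let $l=\lfloor t/2\rfloor$ and $s=1/(2l+2t)$. Let $\lambda^\circ$ have $l$ *heavy* atoms of mass $2s$ and $2t$ *light* atoms of mass $s$. Then $\tau_t(\lambda^\circ)=1/2$. For a probability vector $x=\lambda^\circ+z$ on these atoms, define:

- $h(x)$, the sum of $z_i$ over the heavy atoms;
- $g(x)$, the sum of the $t-l$ largest $z_i$ over the light atoms;
- $Q(x)=t^{-1}\sum_i(|tz_i|^2+|tz_i|^{\bar\alpha})$, where $\bar\alpha=\max\{2,\alpha\}$.

**Lemma 6.** *There is a positive $J\asymp1$, not depending on $x$, such that whenever $Q(x)\le1$,*

$$F(x)=F(\lambda^\circ)+Jg(x)+O(|h(x)|+Q(x)).$$

*Proof.* Let $p$ and $q$ be the truncations of $\lambda^\circ$ and sorted $x$. Sorting does not increase $\ell_r$ distances, and subtracting a mean at most doubles an $\ell_r$ norm. Thus $\|q-p\|_r\le2\|z\|_r$ for $r\ge1$.

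Let $\varphi(y)=(y^\alpha-y)/(\alpha-1)$, with $\varphi(y)=y\log y$ at $\alpha=1$. Put $\Psi(q)=t^{-1}\sum_i\varphi(tq_i)\ge0$. The numbers $tp_i$ take two values in $[1/2,3/2]$, which differ by $ts\ge1/3$. At either value $y_0$, the first-order Taylor remainder of $\varphi$ is $O(|y-y_0|^2+|y-y_0|^{\bar\alpha})$ for all $y\ge0$. Hence

$$\Psi(q)-\Psi(p)=\big(\varphi'(tp_1)-\varphi'(tp_t)\big)D_l+O(Q),\qquad|D_l|\lesssim\sqrt Q .$$

Now $F=\log t-\log(1+(\alpha-1)\Psi)/(\alpha-1)$, read as $\log t-\Psi$ at $\alpha=1$. Since $\Psi(p)\lesssim1$, we get $F(x)-F(\lambda^\circ)=-J_0D_l+O(Q)$ with a positive $J_0\asymp1$.

Clip each $z_i$ to $[-s/2,s/2]$. This moves $z$ by at most $\sum_iz_i^2/s\lesssim Q$ in $\ell_1$, and afterwards no light atom exceeds a heavy atom. The functions $h$, $g$ and all sorted partial sums are 1-Lipschitz in $\ell_1$. Thus the $l$-th and $t$-th sorted partial sums of $x$ exceed those of $\lambda^\circ$ by $h+O(Q)$ and $h+g+O(Q)$, respectively. By (1), $D_l=-(l/t)g+O(|h|+Q)$. Take $J=J_0l/t$. ∎

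**The empirical score.** Let $x$ be the empirical distribution of $n\ge t$ samples from $\lambda^\circ$, and put $\eta=\sqrt{t/n}$. Binomial moment bounds give $\mathbb EQ\lesssim\eta^2$ and $\mathbb E|h|\le\eta/\sqrt t$.

Form $t-l$ disjoint pairs of light atoms. For each pair, $n(z_i-z_{i'})$ has second moment $2ns$ and fourth moment $O((ns)^2)$. Hölder's inequality therefore gives

$$\mathbb E\max\{z_i,z_{i'}\}=\tfrac12\mathbb E|z_i-z_{i'}|\gtrsim\sqrt{s/n}.$$

Summing over the pairs gives $\mathbb Eg\gtrsim\eta$. The Efron–Stein inequality gives $\operatorname{Var}g\lesssim1/n=\eta^2/t$.

For large $t$ and small $\eta$, Lemma 6 now shows that $F(x)-F(\lambda^\circ)\gtrsim\eta$ with probability at least $1/2$. Choosing $n$ so that $\eta$ is a large constant multiple of $\varepsilon$ proves $N_{\rm emp}\gtrsim t/\varepsilon^2$. This completes the proof of Theorem 1. ∎

**Arbitrary estimators.** Fix a probability density $\varrho=f^2$, where the Fourier transform of $f$ is smooth, even, nonnegative and supported in $[-1/2,1/2]$. Then $\varrho$ is even, Schwartz and entire. Its Fourier transform is nonnegative and supported in $[-1,1]$. Plancherel's theorem gives

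$$\int|\varrho(u+iy)|\,du\le e^{|y|}. \tag{8}$$

The functions $\varrho_\pm(u)=\varrho(u)(1\pm\cos2u)$ are even probability densities. From $|u|=\pi^{-1}\int(1-\cos\omega u)\omega^{-2}d\omega$, we obtain

$$\mathbb E_-|u|-\mathbb E_+|u|=\frac1\pi\int\frac{\widehat\varrho(\omega-2)+\widehat\varrho(\omega+2)}{\omega^2}\,d\omega>0. \tag{9}$$

Let $\eta>0$ be small. Define two priors by replacing the masses of $t-l$ light atoms with $s(1+\eta u_i)^2$, where the $u_i$ are independent with density $\varrho_+$ or $\varrho_-$. Let $\Lambda\ge1/2$ be the resulting total mass, and let $x$ be the normalized vector.

*Separation.* Under either prior,

$$\mathbb E|\Lambda-1|\lesssim\eta/\sqrt t+\eta^2,\qquad\mathbb EQ(x)\lesssim\eta^2 .$$

Normalization moves the vector by $|\Lambda-1|$ in $\ell_1$, and at least $t-l$ light atoms were left unperturbed. Therefore $|h(x)|\le|\Lambda-1|$ and

$$g(x)=2s\eta\sum_i(u_i)_++O\Big(s\eta^2\sum_iu_i^2+|\Lambda-1|\Big).$$

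By Lemma 6 and the inequalities of Markov and Chebyshev, with prior probability at least $0.95$,

$$F(x)=F(\lambda^\circ)+J(t-l)s\,\eta\,\mathbb E_\pm|u|+O(\eta/\sqrt t+\eta^2).$$

By (9), the two centers are $\Theta(\eta)$ apart. Take $\eta$ to be a large constant multiple of $\varepsilon$. For large $t$ and small $\varepsilon$, the two ranges are then more than $2\varepsilon$ apart.

*Indistinguishability.* Given the prior draw, observe independent Poisson counts with means $40n\Lambda x_i$. Under each prior the counts are also marginally independent. For a perturbed atom, the conditional probability of count $k$ is

$$\pi_k(v)=e^{-v^2}v^{2k}/k!,\qquad v=\sqrt{40ns}\,(1+\eta u).$$

These functions are entire, and $\sum_k|\pi_k(v)|=e^{2(\operatorname{Im}v)^2}$. The total variation distance between the two laws of this count is at most

$$\sum_k\Big|\int\varrho(u)e^{2iu}\pi_k(v)\,du\Big|.$$

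Shift the contour to $\mathbb R+iy$ with $y>0$. This is allowed because $\varrho$ decays rapidly, and $\pi_k$ is bounded, on horizontal strips. By (8), the sum is at most $\exp(-y+80ns\eta^2y^2)$. Optimizing $y$ gives $\exp(-1/(320ns\eta^2))$.

If $n\le ct/(\eta^2\log t)$ for a small constant $c$, this is at most $t^{-2}$. The two laws of the full count vector are then within $1/t$ in total variation.

*Conclusion.* The total count has conditional mean at least $20n$, so it is at least $n$ with probability at least $0.94$. On that event, a random ordering of the observations supplies $n$ independent samples from $x$.

An estimator with accuracy $\varepsilon$ and success probability $2/3$ would thus distinguish the priors with each error probability at most $1/3+0.05+0.06<0.45$. The two error probabilities must sum to at least $1-1/t$, which is a contradiction for large $t$. Hence $N_{\rm opt}\gtrsim t/(\varepsilon^2\log t)$, and Theorem 2 is proved. ∎
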